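# A SHORT PROOF OF LOCAL CONVERGENCE OF THE SEMISMOOTH NEWTON METHOD FOR LIFTED MATHEMATICAL PROGRAMS WITH COMPLEMENTARITY CONSTRAINTS

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

Izmailov, Pogosyan and Solodov proved local superlinear convergence of the semismooth Newton method for the lifted reformulation of a mathematical program with complementarity constraints. Their theorem applies at a strongly stationary point satisfying MPCC-LICQ, upper-level strict complementarity and the second-order sufficient condition, when the second derivatives of the data are continuous at that point. The rate is quadratic if they are Lipschitz-continuous with respect to it. We prove this theorem under the same assumptions using only classical calculus. Near the solution, all the nonsmoothness sits in nonzero factors multiplying individual equations. Once these are divided out, the method is a slightly perturbed Newton method for one differentiable system, whose Jacobian at the solution is block triangular. For twice continuously differentiable data, the same observation gives the local rate of the globalized method.

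**Key words:** complementarity constraints, lifting, Newton method, row scaling, superlinear convergence.

**AMS subject classifications.** 90C30, 90C33, 90C55, 65K05.

## 1 Introduction

This note concerns the *mathematical program with complementarity constraints* (MPCC)

$$\min\ f(x)\quad\text{s.t.}\quad G(x)\ge 0,\ \ H(x)\ge 0,\ \ \langle G(x),H(x)\rangle=0, \tag{1.1}$$

with $f:\mathbb R^n\to\mathbb R$ and $G,H:\mathbb R^n\to\mathbb R^m$. Stein [16] turned the constraints of (1.1) into equations by adding a variable $y\in\mathbb R^m$. Izmailov, Pogosyan and Solodov [5] replaced the cubes in his construction by squares, which gives the *lifted problem*

$$\min\ f(x)\quad\text{s.t.}\quad (\min\{0,y\})^2=G(x),\quad (\max\{0,y\})^2=H(x), \tag{1.2}$$

with componentwise operations. The Lagrange system of (1.2) is in general not differentiable at the solution. Nevertheless, the main local result of that paper, [5, Theorem 3.2], shows that a Newton method for this system converges superlinearly under MPCC-LICQ, upper-level strict complementarity and second-order sufficiency.

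The proof in [5] computes the $B$-differential of the system, obtains semismoothness from calculus rules, and checks that every element of the $B$-differential at the solution is nonsingular. It then invokes the general theory of semismooth Newton methods [9, 14, 15]. A related semismooth SQP framework is developed in [6]. As noted in [5], one can also view the iteration as the Newton method of Kojima and Shindo [8] for piecewise smooth equations. All these approaches work with a family of limiting Jacobians.

We show that one Jacobian is enough. Each nonsmooth equation of the system is a product of two coordinates, and exactly one of the two vanishes at the solution. Call it $z_i$, and call the other $w_i$. The Newton equation for the product, divided by $w_i$, reads

$$z_i+\Delta z_i+\frac{z_i}{w_i}\,\Delta w_i=0 .$$

The nonsmoothness affects only *which* coordinate plays the role of $w_i$, and $w_i$ now occurs only in a term whose coefficient tends to zero. What remains is the Newton equation for $z_i=0$.

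The tools are old. Invariance of Newton's method under scaling of the equations is the theme of [2]. Dividing a linearized complementarity product by its factors is familiar from interior-point methods, where it underlies the Tapia indicators [3]. Our last step is the textbook estimate for Newton's method with an approximate Jacobian [12]. The contribution is the observation that this division removes the nonsmoothness of the lifted system, which we have not seen used for this theorem before.

Section 2 fixes the terminology and Section 3 contains the complete proof. Section 4, which is not needed for that proof, treats the globalized method of [5].

Vector norms are Euclidean and matrix norms are the induced ones. A subscript that is an index set selects the corresponding components. A mapping $F$ is *Lipschitz-continuous with respect to* $\bar x$ if $\|F(x)-F(\bar x)\|=O(\|x-\bar x\|)$ as $x\to\bar x$.

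## 2 Basic notions for MPCC and its lifting

We stack the constraints by setting

$$c(x)=(G(x),H(x)),\qquad h(y)=\big((\min\{0,y\})^2,(\max\{0,y\})^2\big).$$

Both mappings take values in $\mathbb R^{2m}$, and the constraints of (1.2) become $h(y)=c(x)$. The mapping $h$ is differentiable and $h'$ is Lipschitz-continuous. For $\lambda\in\mathbb R^{2m}$, let $\mathcal L(x,\lambda)=f(x)-\langle\lambda,c(x)\rangle$.

Fix a feasible point $\bar x$ of (1.1). Let $J$ be the set of indices $j$ with $c_j(\bar x)=0$, and let $N=\{1,\dots,2m\}\setminus J$. Put

$$I_0=\{i\mid G_i(\bar x)=H_i(\bar x)=0\},\qquad I_1=\{1,\dots,m\}\setminus I_0 .$$

The point $\bar x$ is *strongly stationary*, with *MPCC-multiplier* $\bar\mu\in\mathbb R^{2m}$, if

$$\nabla_x\mathcal L(\bar x,\bar\mu)=0,\qquad \bar\mu_N=0, \tag{2.1}$$

and $\bar\mu_i\ge0$, $\bar\mu_{m+i}\ge 0$ for all $i\in I_0$. The three regularity assumptions of [5] are as follows.

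- *MPCC-LICQ*: the rows of $c_J'(\bar x)$ are linearly independent. This makes $\bar\mu$ unique.
- *Upper-level strict complementarity* (ULSCC): $\bar\mu_i>0$ and $\bar\mu_{m+i}>0$ for all $i\in I_0$.
- The *second-order sufficient condition* (SOSC): $\langle\nabla^2_{xx}\mathcal L(\bar x,\bar\mu)\xi,\xi\rangle>0$ for all $\xi\ne0$ with $c_J'(\bar x)\xi=0$.

The only $\bar y$ with $h(\bar y)=c(\bar x)$ is given by

$$\bar y_i=\sqrt{H_i(\bar x)}-\sqrt{G_i(\bar x)},\qquad i=1,\dots,m .$$

Thus $\bar y_i=0$ exactly when $i\in I_0$. For $i\in I_1$, let $j(i)=i$ if $\bar y_i<0$, and $j(i)=m+i$ if $\bar y_i>0$. Then $i\mapsto j(i)$ is a bijection of $I_1$ onto $N$.

We write $u=(x,y,\lambda)$ and $\bar u=(\bar x,\bar y,\bar\mu)$. The Lagrange system of (1.2) is $\Phi(u)=0$, where

$$\Phi(u)=\begin{pmatrix}\nabla_x\mathcal L(x,\lambda)\\ h'(y)^{\mathrm T}\lambda\\ h(y)-c(x)\end{pmatrix},\qquad (h'(y)^{\mathrm T}\lambda)_i=2\lambda_i\min\{0,y_i\}+2\lambda_{m+i}\max\{0,y_i\}. \tag{2.2}$$

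## 3 Local convergence of the Newton method for lifted MPCC

The method uses the matrices

$$\Lambda=\begin{pmatrix}\nabla^2_{xx}\mathcal L(x,\lambda)&0&-c'(x)^{\mathrm T}\\ 0&2\operatorname{diag}(a)&h'(y)^{\mathrm T}\\ -c'(x)&h'(y)&0\end{pmatrix},\qquad
a_i=\begin{cases}\lambda_i,& y_i<0,\\ \lambda_i\text{ or }\lambda_{m+i},& y_i=0,\\ \lambda_{m+i},& y_i>0.\end{cases} \tag{3.1}$$

The following is [5, Algorithm 3.1] in our notation.

**Algorithm 3.1** Choose $u^0$. For $k=0,1,\dots$, form a matrix (3.1) at $u=u^k$, solve

$$\Lambda\,\Delta u=-\Phi(u), \tag{3.2}$$

and set $u^{k+1}=u^k+\Delta u$.

For the analysis, we replace the middle block of $\Phi$ by a fixed list of coordinates of $u$:

$$\Psi(u)=\begin{pmatrix}\nabla_x\mathcal L(x,\lambda)\\ z\\ h(y)-c(x)\end{pmatrix},\qquad
z_i=\begin{cases}y_i,& i\in I_0,\\ \lambda_{j(i)},& i\in I_1.\end{cases} \tag{3.3}$$

So $z$ consists of $y_{I_0}$ and $\lambda_N$. By (2.1) and the definition of $\bar y$, we have $\Psi(\bar u)=0$. If the data are twice differentiable near $\bar x$, then $\Psi$ is differentiable near $\bar u$.

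**Proposition 3.1** *Let $f$, $G$, $H$ be twice differentiable near a strongly stationary point $\bar x$, and let its multiplier $\bar\mu$ satisfy ULSCC. Then there is $\gamma>0$ such that, for all $u$ near $\bar u$, system (3.2) is equivalent to*

$$\big(\Psi'(u)+E(u)\big)\Delta u=-\Psi(u),\qquad\text{where}\quad \|E(u)\|\le\|u-\bar u\|/\gamma . \tag{3.4}$$

*The matrix $E(u)$ does not depend on the choice made in (3.1).*

**Proof.** The first and last blocks of (3.2) are those of $\Psi'(u)\Delta u=-\Psi(u)$. By (2.2) and (3.1), the $i$th equation of the middle block is

$$2\,(a_iy_i+a_i\Delta y_i+y_i\Delta a_i)=0, \tag{3.5}$$

where $\Delta a_i$ is the increment of the coordinate of $\lambda$ selected as $a_i$.

Near $\bar u$ we have $a_i=\lambda_{j(i)}$ for $i\in I_1$, because $y_i$ has the sign of $\bar y_i$. Hence one factor of $a_iy_i$ is always $z_i$. The other factor, $w_i$, is $a_i$ for $i\in I_0$ and $y_i$ for $i\in I_1$. Near $\bar u$ it satisfies $|w_i|\ge\gamma$ for a fixed $\gamma>0$, by ULSCC in the first case and by $\bar y_i\neq0$ in the second. Dividing (3.5) by $2w_i$ gives

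$$z_i+\Delta z_i+\frac{z_i}{w_i}\,\Delta w_i=0 .$$

This is (3.4), with $E(u)\Delta u$ having the components $(z_i/w_i)\Delta w_i$ in the middle block and zeros elsewhere. Clearly $\|E(u)\|\le\|z\|/\gamma\le\|u-\bar u\|/\gamma$.

A choice arises in (3.1) only if $y_i=0$. Then $i\in I_0$ and $z_i=0$, so the corresponding row of $E(u)$ is zero for either choice. ∎

**Proposition 3.2** *Let $f$, $G$, $H$ be twice differentiable at a strongly stationary point $\bar x$ with multiplier $\bar\mu$. If MPCC-LICQ and SOSC hold, then $\Psi'(\bar u)$ is nonsingular.*

**Proof.** For $j\in J$, the nonnegative function $h_j$ vanishes at $\bar y$, so $h_j'(\bar y)=0$. For $i\in I_1$, we have $h_{j(i)}(y)=y_i^2$ near $\bar y$. Order the variables as $z$, $(x,\lambda_J)$, $y_{I_1}$, and the components of $\Psi$ as $z$, $(\nabla_x\mathcal L,\ h_J-c_J)$, $(h_{j(i)}-c_{j(i)})_{i\in I_1}$. Then $\Psi'(\bar u)$ takes the form

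$$\begin{pmatrix}I&0&0\\ *&\mathcal K&0\\ *&*&2\operatorname{diag}(\bar y_{I_1})\end{pmatrix},\qquad
\mathcal K=\begin{pmatrix}\nabla^2_{xx}\mathcal L(\bar x,\bar\mu)&-c_J'(\bar x)^{\mathrm T}\\ -c_J'(\bar x)&0\end{pmatrix}.$$

The first and last diagonal blocks are nonsingular. So is $\mathcal K$, by the usual argument [10, Lemma 16.1]. Indeed, if $\mathcal K(\xi,\zeta)=0$, then $c_J'(\bar x)\xi=0$, and the inner product of the first block with $\xi$ gives $\langle\nabla^2_{xx}\mathcal L(\bar x,\bar\mu)\xi,\xi\rangle=0$. Thus $\xi=0$ by SOSC, and then $\zeta=0$ by MPCC-LICQ. ∎

We can now prove [5, Theorem 3.2].

**Theorem 3.1** *Let $f$, $G$, $H$ be twice differentiable near a strongly stationary point $\bar x$ of (1.1), with second derivatives continuous at $\bar x$. Suppose that MPCC-LICQ holds at $\bar x$, and that ULSCC and SOSC hold with the associated MPCC-multiplier $\bar\mu$.*

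*Then, for every $u^0$ close enough to $\bar u=(\bar x,\bar y,\bar\mu)$, Algorithm 3.1 generates exactly one sequence $\{u^k\}$, whatever choices are made in (3.1). This sequence converges to $\bar u$ superlinearly. It converges quadratically if the second derivatives of $f$, $G$, $H$ are Lipschitz-continuous with respect to $\bar x$.*

**Proof.** For small $r\ge0$, put

$$\omega(r)=\frac r\gamma+\sup_{\|\tilde u-\bar u\|\le r}\|\Psi'(\tilde u)-\Psi'(\bar u)\| .$$

The nonconstant entries of $\Psi'$ come from $h'(y)$, $c'(x)$ and $f''(x)-\sum_j\lambda_jc_j''(x)$. Hence $\omega(r)\to0$ as $r\to0$, and $\omega(r)=O(r)$ under the additional Lipschitz assumption.

Let $r=\|u-\bar u\|$ and $M=\Psi'(u)+E(u)$. Proposition 3.1 and the mean-value inequality give

$$\|M-\Psi'(\bar u)\|\le\omega(r),\qquad \|\Psi(u)-\Psi'(\bar u)(u-\bar u)\|\le\omega(r)\,r. \tag{3.6}$$

By Proposition 3.2, for small $r$ the matrix $M$ is invertible, with $\|M^{-1}\|\le\beta:=2\|\Psi'(\bar u)^{-1}\|$. So the next iterate is uniquely determined as $u^+=u-M^{-1}\Psi(u)$, and (3.6) yields

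$$\|u^+-\bar u\|=\big\|M^{-1}\big(M(u-\bar u)-\Psi(u)\big)\big\|\le2\beta\,\omega(r)\,r. \tag{3.7}$$

On a small ball around $\bar u$ we have $2\beta\omega(r)\le1/2$. Iterates that start in this ball stay in it and converge to $\bar u$, and (3.7) gives both rates. ∎

Let us compare this argument with the alternatives. With $D=\operatorname{diag}(I_n,\,2w,\,I_{2m})$, where $I_n$ and $I_{2m}$ are identity blocks, the division in Proposition 3.1 says that near $\bar u$

$$\Phi(u)=D\,\Psi(u),\qquad \Lambda=D\,\big(\Psi'(u)+E(u)\big). \tag{3.8}$$

The matrices $\Lambda$ can have $2^{|I_0|}$ different limits at $\bar u$. By (3.8), these are all row scalings of the single matrix $\Psi'(\bar u)$. Their nonsingularity is the $BD$-regularity proved in [5, Proposition 3.2], whose null-space computation is the counterpart of our Proposition 3.2. Here $BD$-regularity is a by-product. The $B$-differential, the semismooth calculus and the abstract convergence theorem are not used.

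The piecewise approach [8] also avoids semismoothness, but it must identify the smooth pieces, prove each of them regular, and make the estimate uniform over them. Newton differentiability, applied to a different MPCC system in [4], shortens the abstract convergence theorem. It still requires a remainder estimate for the nonsmooth mapping and uniform invertibility of a discontinuous family of matrices. In our proof the scaled matrix is continuous at $\bar u$, so neither issue arises. We also see that the iterates are independent of the choices in (3.1), which those general theorems do not provide.

The block $\mathcal K$ is the Jacobian of the Lagrange system of the tightened problem, $\min f(x)$ s.t. $c_J(x)=0$. The active-set Newton method of [7] works with that problem explicitly. That method and the SQP method with complementarity subproblems analyzed in [11] do not need ULSCC, but they are different iterations from Algorithm 3.1.

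## 4 The globalized method

In this section the data are twice continuously differentiable on $\mathbb R^n$. Following [5], we use the merit function

$$\varphi(u)=\tfrac12\|\Phi(u)\|^2=\tfrac12\|\nabla_x\mathcal L(x,\lambda)\|^2+\tfrac12\|h(y)-c(x)\|^2+2\sum_{j=1}^{2m}\lambda_j^2h_j(y).$$

The last expression shows that $\varphi$ is continuously differentiable. The terms with $j=i$ and $j=m+i$ contribute $4a_iy_i(a_i\Delta y_i+y_i\Delta a_i)$ to its derivative along $\Delta u$, also when $y_i=0$. Comparing with (3.5) and using the symmetry of $\Lambda$, we recover the identity of [5]:

$$\varphi'(u)=\Lambda\Phi(u)\quad\text{for every matrix (3.1)}.$$

In particular, every solution of (3.2) satisfies

$$\langle\varphi'(u),\Delta u\rangle=-2\varphi(u). \tag{4.1}$$

The next algorithm is [5, Algorithm 4.1].

**Algorithm 4.1** Choose $\varepsilon\in(0,1/2)$, $\tau\in(0,1)$, $R>0$, $\theta>0$ and $u^0$. For $k=0,1,\dots$:

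1. Stop if $\Phi(u^k)=0$. Otherwise, try to compute a solution $v^k$ of (3.2) at $u=u^k$. If there is none, or if $\|v^k\|>\max\{R,\varphi(u^k)^{-\theta}\}$, take $v^k=-\varphi'(u^k)$ instead. Stop if $v^k=0$.
2. Set $u^{k+1}=u^k+\alpha v^k$, where $\alpha$ is the first of the numbers $1,\tau,\tau^2,\dots$ satisfying
$$\varphi(u^k+\alpha v^k)\le\varphi(u^k)+\varepsilon\alpha\langle\varphi'(u^k),v^k\rangle. \tag{4.2}$$

By (4.1), each $v^k$ reaching Step 2 is a descent direction, so the linesearch terminates. The following statement combines Theorems 4.1 and 4.2 of [5]. Part (a) is proved by the standard argument for gradient-related directions [1, Section 1.2]. In part (b), the factorization (3.8) replaces the nonsmooth error bound from [13] used in [5].

**Theorem 4.1** *Let $f$, $G$, $H$ be twice continuously differentiable on $\mathbb R^n$, and let Algorithm 4.1 generate an infinite sequence $\{u^k\}$.*

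*(a) Every accumulation point of $\{u^k\}$ is a stationary point of $\varphi$.*

*(b) If a point $\bar u$ satisfying the assumptions of Theorem 3.1 is an accumulation point, then the whole sequence converges to $\bar u$ superlinearly. The rate is quadratic if the second derivatives are Lipschitz-continuous with respect to $\bar x$.*

**Proof.** (a) Suppose that a subsequence converges to $\hat u$ with $\varphi'(\hat u)\ne0$. Then $\varphi(\hat u)>0$. Along a tail of this subsequence, for either type of direction, the vectors $v^k$ are bounded and $\langle\varphi'(u^k),v^k\rangle\le-\delta$ for some $\delta>0$. Since $\varphi'$ is uniformly continuous on bounded sets, there is $\hat\alpha\in(0,1]$ such that (4.2) holds along this tail for all $\alpha\in(0,\hat\alpha]$. So the nonnegative decreasing sequence $\{\varphi(u^k)\}$ drops by at least $\varepsilon\tau\hat\alpha\delta$ infinitely often, which is impossible.

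(b) Near $\bar u$, both $D$ and $D^{-1}$ in (3.8) are bounded. By (3.6) and Proposition 3.2, $\varphi(u)$ therefore lies between two positive multiples of $\|u-\bar u\|^2$. Then (3.7) gives $\varphi(u^+)=o(\varphi(u))$ and $u^+-u\to0$ as $u\to\bar u$. Hence, on a small ball around $\bar u$, the Newton direction passes the test in Step 1, the point $u^+$ stays in the ball, and $\varphi(u^+)\le(1-2\varepsilon)\varphi(u)$. By (4.1), the last inequality is (4.2) with $\alpha=1$. Some iterate enters this ball, and from then on the algorithm coincides with Algorithm 3.1. Theorem 3.1 completes the proof. ∎

## 5 Concluding remarks

The proof separates the roles of the assumptions. ULSCC serves only to justify the division by $w_i$, so it suffices that (2.1) holds and that $\bar\mu_i$ and $\bar\mu_{m+i}$ are nonzero for $i\in I_0$. This extension to weakly stationary points was already noted in [5, Section 6]. MPCC-LICQ and SOSC serve only to make $\mathcal K$ nonsingular, and can be replaced by that property. The argument says nothing about the case where $\bar\mu_i$ or $\bar\mu_{m+i}$ vanishes for some $i\in I_0$, which is also outside the theorem of [5].

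## References

[1] Bertsekas D.P. *Nonlinear Programming.* Second edition. Belmont: Athena Scientific, 1999.

[2] Deuflhard P. and Heindl G. Affine invariant convergence theorems for Newton's method and extensions to related methods. *SIAM J. Numer. Anal.* 16 (1979), 1–10.

[3] El-Bakry A.S., Tapia R.A., and Zhang Y. A study of indicators for identifying zero variables in interior-point methods. *SIAM Rev.* 36 (1994), 45–72.

[4] Harder F., Mehlitz P., and Wachsmuth G. Reformulation of the M-stationarity conditions as a system of discontinuous equations and its solution by a semismooth Newton method. arXiv:2002.10124, 2020.

[5] Izmailov A.F., Pogosyan A.L., and Solodov M.V. Semismooth Newton method for the lifted reformulation of mathematical programs with complementarity constraints. *Comput. Optim. Appl.* 51 (2012), 199–221. Statement numbers refer to the preprint revised June 7, 2010.

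[6] Izmailov A.F., Pogosyan A.L., and Solodov M.V. Semismooth SQP method for equality-constrained optimization problems with an application to the lifted reformulation of mathematical programs with complementarity constraints. *Optim. Methods Softw.* 26 (2011), 847–872.

[7] Izmailov A.F. and Solodov M.V. An active-set Newton method for mathematical programs with complementarity constraints. *SIAM J. Optim.* 19 (2008), 1003–1027.

[8] Kojima M. and Shindo S. Extensions of Newton and quasi-Newton methods to systems of $PC^1$ equations. *J. Oper. Res. Soc. Japan* 29 (1986), 352–374.

[9] Kummer B. Newton's method for nondifferentiable functions. *Advances in Mathematical Optimization*, J. Guddat et al., eds., pp. 114–125. Berlin: Akademie-Verlag, 1988.

[10] Nocedal J. and Wright S.J. *Numerical Optimization.* Second edition. New York: Springer, 2006.

[11] Nurkanović A. Local convergence results for sequential quadratic programming with complementarity constraints. arXiv:2604.18192, 2026.

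[12] Ortega J.M. and Rheinboldt W.C. *Iterative Solution of Nonlinear Equations in Several Variables.* New York: Academic Press, 1970.

[13] Pang J.-S. and Qi L. Nonsmooth equations: Motivation and algorithms. *SIAM J. Optim.* 3 (1993), 443–465.

[14] Qi L. Convergence analysis of some algorithms for solving nonsmooth equations. *Math. Oper. Res.* 18 (1993), 227–244.

[15] Qi L. and Sun J. A nonsmooth version of Newton's method. *Math. Program.* 58 (1993), 353–367.

[16] Stein O. Lifting mathematical programs with complementarity constraints. *Math. Program.* 131 (2012), 71–94.
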